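# From $k$-sum to convex ordered median optimization: how many minisum problems are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract** Puerto, Rodríguez-Chía and Tamir reduced $k$-sum optimization to minisum optimization. They extended the reduction to convex ordered median objectives with $k_0$ distinct weights, at the price of $O(n^{k_0})$ minisum problems in the combinatorial case. We study this reduction without any restriction on $k_0$. For nonnegative data and any continuous, integer or combinatorial feasible set, $(n/\varepsilon)^{O(1/\sqrt\varepsilon)}$ separable convex minisum problems give a $(1+\varepsilon)$-approximation. The best previous exponent known to us is $O(1/\varepsilon)$. The new exponent is optimal up to a constant factor for algorithms that see the feasible set through a minisum oracle and, under Gap-ETH, for shortest paths, assignments and cuts. We also give an exact reduction to polynomially many minisum problems for $0/1$ sets whose edge directions are either of one sign or single exchanges, which include all matroids. If a fixed $0/1$ set has any other edge direction, the problem is strongly NP-hard on its Cartesian powers.

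**Mathematics Subject Classification** 90C27 · 90C10 · 90C60 · 90B80 · 68W25

## 1 Introduction

A $k$-sum problem asks for a feasible solution whose $k$ largest costs have minimum total. Gupta and Punnen [9] introduced the name. Punnen and Aneja [18] and Bertsimas and Sim [3] showed that the combinatorial version is solved by a linear number of minisum problems, one for each possible value of the $k$-th largest cost.

Puerto et al. [17] developed this idea into a common method for continuous, integer and combinatorial problems. The most general form of their reduction [17, Theorem 6.1] concerns the convex ordered median objective. Here the sorted costs are multiplied by weights $\lambda_1\ge\dots\ge\lambda_n\ge0$, and a linear term is added. If the weights take $k_0$ distinct values, the combinatorial problem is solved by $O(n^{k_0})$ minisum problems. The $k$-sum problem has $k_0\le 2$, but the bound is polynomial only for constant $k_0$. On polyhedra the problem is a linear program for every $k_0$ [17, Proposition 6.3], and so it is covered by the strongly polynomial algorithms recently announced for linear programming (see [20]). The restriction on $k_0$ therefore matters mainly for discrete feasible sets.

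For unrestricted $k_0$, the known reductions are approximate. Following Aouad and Segev [1] and Byrka et al. [5], Chakrabarty and Swamy [6] reduced ordered objectives to separable ones, with a loss of $1+\varepsilon$, by enumerating $(n/\varepsilon)^{O(1/\varepsilon)}$ threshold vectors. Chen et al. [7] record that these techniques apply to general combinatorial problems. On the exact side, Turner and Hamacher [25] proved that ordered shortest path problems with general weights are NP-hard. For matroid bases with nonnegative weights and no linear term, the greedy base is optimal. Certain patterns of negative weights, again without a linear term, are treated by Turner et al. [24] and in [17, Sect. 7].

We remove the assumption that $k_0$ is constant in two ways, and prove a matching negative result for each (see Table 1).

1. For nonnegative data and every feasible set, $(n/\varepsilon)^{O(1/\sqrt\varepsilon)}$ minisum problems give a $(1+\varepsilon)$-approximation (Theorem 3.1). The exponent cannot be lowered by more than a constant factor, in the oracle model (Theorem 5.1) or under Gap-ETH (Theorem 5.2).
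2. Call an edge of a $0/1$ polytope *mixed* if its direction has entries of both signs and at least three nonzero entries. If there is no mixed edge, $O((nk_0)^5)$ minisum problems give an exact optimum (Theorem 4.1). One mixed edge makes the problem strongly NP-hard on Cartesian powers (Theorem 4.2).

These results concern the dependence on $k_0$. They do not improve the exact bounds of [17] for a single $k$-sum.

**Table 1** Results for an unrestricted number $k_0$ of distinct weights. "Calls" are minisum problems, and $L$ is the input length. The approximation results assume nonnegative data.

| Problem | Best bound known to us | This paper |
|---|---|---|
| Any feasible set, factor $1+\varepsilon$ | $(n/\varepsilon)^{O(1/\varepsilon)}$ calls [6, 7] | $(n/\varepsilon)^{O(1/\sqrt\varepsilon)}$ calls |
| Oracle lower bound, $1/n\le\varepsilon\le1/36$ | None | $n^{\Omega(1/\sqrt\varepsilon)}$ calls |
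| Shortest path, assignment, $s$–$t$ cut, small fixed $\varepsilon$ | Time $L^{O(1/\varepsilon)}$ [6, 7] | Time $L^{O(1/\sqrt\varepsilon)}$, optimal under Gap-ETH |
| $0/1$ sets without mixed edges, exact | $O(n^{k_0})$ calls [17] | $O((nk_0)^5)$ calls |
| Matroid bases with a linear term, exact | Polynomial for constant $k_0$ [17] | Strongly polynomial |
| Powers of a set with a mixed edge, exact | Polynomial for constant $k_0$ [17] | Strongly NP-hard |

Section 2 gives the reformulation used throughout. Section 3 treats general feasible sets, and Sect. 4 the exact combinatorial problem. The lower bounds for approximation are in Sect. 5, and Sect. 6 contains some final comments.

## 2 A reformulation of the convex ordered median problem

Let $n\ge2$, $\emptyset\ne X\subseteq\mathbb R^n_+$, $c\in\mathbb R^n$, $d\in\mathbb R^n_+$ and $\lambda_1\ge\dots\ge\lambda_n$. Sign conditions on $c$ and $\lambda$ are stated where they are needed. Write $dx=(d_1x_1,\dots,d_nx_n)$, and let $y_{(1)}\ge\dots\ge y_{(n)}$ be the sorted components of a vector $y$. We consider

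$$
f^*=\min_{x\in X}f(x),\qquad f(x)=cx+\mathrm{OM}(dx),\qquad \mathrm{OM}(y)=\sum_{j=1}^n\lambda_jy_{(j)}. \tag{1}
$$

All minima over $X$ are assumed to be attained. As in [17], a *minisum problem* has the form

$$
\min_{x\in X}\Big\{cx+\sum_{j=1}^n\varphi(d_jx_j)\Big\}, \tag{2}
$$

where $\varphi$ is piecewise linear and $\varphi(0)=0$. If $X\subseteq\{0,1\}^n$, this is linear optimization with costs $c_j+\varphi(d_j)$.

Put $\Lambda(s)=\lambda_1+\dots+\lambda_s$ for $s=0,\dots,n$. For $y\ge0$, put $N_y(t)=|\{j:y_j>t\}|$. Since $y_{(j)}$ is the measure of $\{t\ge0:N_y(t)\ge j\}$,

$$
\mathrm{OM}(y)=\int_0^\infty\Lambda(N_y(t))\,dt. \tag{3}
$$

The function $\Lambda$ is concave. For $k=1,\dots,n$, define its tangent

$$
L_k(s)=\beta_k+\lambda_ks,\qquad \beta_k=\sum_{i\le k}(\lambda_i-\lambda_k)\ge0 .
$$

It depends on $k$ only through the value $\lambda_k$, and

$$
L_k(s)-\Lambda(s)=\sum_{i=s+1}^k(\lambda_i-\lambda_k)\quad(s\le k),\qquad
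L_k(s)-\Lambda(s)=\sum_{i=k+1}^s(\lambda_k-\lambda_i)\quad(s\ge k). \tag{4}
$$

Thus $L_k(s)\ge\Lambda(s)$, with equality when $k=\max\{1,s\}$.

A *profile* is a nonincreasing step function $\pi:[0,\infty)\to\{1,\dots,n\}$ that equals $1$ for large arguments. Set

$$
\varphi_\pi(y)=\int_0^y\lambda_{\pi(t)}\,dt,\qquad B_\pi=\int_0^\infty\beta_{\pi(t)}\,dt .
$$

The function $\varphi_\pi$ is convex and piecewise linear. It is nondecreasing if $\lambda\ge0$.

**Theorem 2.1** *For every profile $\pi$ and every $y\ge0$,*

$$
B_\pi+\sum_{j=1}^n\varphi_\pi(y_j)-\mathrm{OM}(y)=\int_0^\infty\big[L_{\pi(t)}(N_y(t))-\Lambda(N_y(t))\big]\,dt\ \ge\ 0. \tag{5}
$$

*Consequently, $f^*=\min_\pi\big\{B_\pi+\min_{x\in X}\{cx+\sum_j\varphi_\pi(d_jx_j)\}\big\}$.*

*Proof* We have $\sum_j\varphi_\pi(y_j)=\int_0^\infty\lambda_{\pi(t)}N_y(t)\,dt$. Together with (3) and (4), this gives (5). The integral vanishes for $\pi=\max\{1,N_y\}$. □

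*Remark 2.1* Theorem 2.1 restates the threshold formulation of [17, Eq. (13)], which goes back to [3, 13, 18], with the variables indexed by cost levels instead of ranks. For a $k$-sum with $k<n$, it gives $\varphi_\pi(y)=\max\{y-r,0\}$ and $B_\pi=kr$ for some $r\ge0$. What we need from it is the explicit error term in (5).

## 3 The problem on general feasible sets

In this section $c\ge0$ and $\lambda\ge0$. The enumeration in [6] rounds ranks and thresholds to powers of $1+\delta$ and loses a factor $1+O(\delta)$. We show that a list of the same size, up to a constant in the exponent, can lose only $1+O(\delta^2)$. This requires an error bound of second order and an adaptive choice of the breakpoints of the profile.

For positive weights, define

$$
\psi(0)=0,\qquad \psi(s)=\ln\frac{s\lambda_1}{\lambda_s}\quad(s=1,\dots,n).
$$

The function $\psi$ is nondecreasing, $\psi(1)=0$, and $\psi(k)-\psi(s)\ge\ln(k/s)$ for $1\le s\le k$.

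**Lemma 3.1** *If $\lambda_n>0$, $1\le k\le n$ and $0\le s\le k$, then*

$$
L_k(s)-\Lambda(s)\le2\Lambda(k)\big(\psi(k)-\psi(s)\big)^2 .
$$

*Proof* Let $s\ge1$. For $s<i\le k$ we have $\lambda_i-\lambda_k\le\lambda_i\ln(\lambda_i/\lambda_k)\le\lambda_i\ln(\lambda_s/\lambda_k)$. By concavity, $\Lambda(k)-\Lambda(s)\le(1-s/k)\Lambda(k)\le\Lambda(k)\ln(k/s)$. Hence (4) gives

$$
L_k(s)-\Lambda(s)\le\Lambda(k)\ln(k/s)\ln(\lambda_s/\lambda_k).
$$

The two logarithms are nonnegative and add up to $\psi(k)-\psi(s)$, which proves the claim.

Let $s=0$. If $k=1$, both sides are zero. If $k\ge2$, the same termwise estimate gives $L_k(0)\le\Lambda(k)\ln(\lambda_1/\lambda_k)\le\Lambda(k)\psi(k)$, and $\psi(k)\ge\ln2>1/2$. □

The next lemma is a one-sided form of the classical entropy bound for monotone functions. Its proof is the adaptive bisection of Birman and Solomjak [4].

**Lemma 3.2** *For each integer $U\ge0$ there is a family $\mathcal G_U$ of at most $2^{19U}$ nonincreasing step functions $[0,1)\to\{0,\dots,U\}$, which can be listed in time $2^{O(U)}$, with the following property. For every nonincreasing $h:[0,1)\to\{0,\dots,U\}$, some $g\in\mathcal G_U$ satisfies $g\ge h$ and $\int_0^1(g-h)^2\le6$.*

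*Proof* The case $U=0$ is trivial. For $U\ge1$, let $\mathcal G_U$ consist of the nonincreasing functions into $\{0,\dots,U\}$ that are constant on the parts of some partition of $[0,1)$ into at most $6U$ dyadic intervals. Such a partition is a binary tree with fewer than $12U$ nodes, and it can be encoded with one bit per node. For each partition there are at most $\binom{7U}{U}\le2^{7U}$ sequences of values. This gives the bounds on the size and on the listing time.

Given $h$, put $h(1)=0$. Starting from $[0,1)$, bisect an interval $[a,b)$ whenever

$$
(b-a)\big(h(a)-h(b)\big)^2>1/U .
$$

The drops $h(a)-h(b)$ of the intervals of length $2^{-r}$ add up to at most $U$. Each of these intervals that is bisected has a drop larger than $(2^r/U)^{1/2}$. Hence at most $\min\{2^r,U^{3/2}2^{-r/2}\}$ of them are bisected. Summing separately over $2^r\le U$ and $2^r>U$, the number of bisections is less than

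$$
2U+\frac{U}{1-2^{-1/2}}<6U .
$$

So the process ends with at most $6U$ intervals. Let $g=h(a)$ on each final interval $[a,b)$. Then $g\in\mathcal G_U$ and $g\ge h$, and each interval contributes at most $1/U$ to the integral. □

**Theorem 3.1** *Let $X\subseteq\mathbb R^n_+$, $c,d\ge0$, $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $0<\varepsilon\le1$. Suppose that (2) can be solved within a known factor $\rho\ge1$ whenever $\varphi$ is convex and nondecreasing. Then Problem (1) can be solved within the factor $\rho(1+\varepsilon)$ by means of*

$$
\rho\,(n/\varepsilon)^{O(1/\sqrt\varepsilon)}
$$

*such minisum problems. The number of further arithmetic operations obeys a bound of the same form.*

*Proof* If $\lambda_1=0$, one minisum problem suffices. Otherwise put $\eta=\varepsilon/4$ and add $\eta\lambda_1/n$ to every weight. This increases $\mathrm{OM}$ by a factor of at most $1+\eta$. From now on all notation refers to the new weights, which satisfy $\psi(n)\le\ln(2n^2/\eta)$. Since $(1+\eta)(1+2\eta)\le1+\varepsilon$, it is enough to attain the factor $\rho(1+2\eta)$.

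*The range of costs.* Solve (2) with $\varphi(y)=\lambda_1y$, and let $A$ be the value obtained. Since $\mathrm{OM}(y)\le\lambda_1\sum_jy_j\le n\,\mathrm{OM}(y)$, we have $f^*\le A\le\rho nf^*$. If $A=0$, the solution found is optimal. Otherwise put

$$
H=\lceil\log_2(\rho n^2/\eta)\rceil,\qquad t_i=2^{i-H}A/\lambda_1\quad(i=0,\dots,H).
$$

Let $x^*$ be optimal, $y=dx^*$ and $N=N_y$. From $\lambda_1y_{(1)}\le f^*\le A$ and $\Lambda(n)\le n\lambda_1$ we obtain

$$
N(t_H)=0,\qquad t_0\Lambda(n)\le\eta f^*. \tag{6}
$$

*The list of profiles.* Let $\delta=\ln\big(1+1/\lceil11/\sqrt\eta\,\rceil\big)$, so that $\delta\le\sqrt\eta/11$ and $\delta=\Theta(\sqrt\varepsilon)$. Define

$$
u(s)=\lfloor\psi(s)/\delta\rfloor,\qquad Q=u(n),\qquad k(v)=\max\{k\ge1:u(k)\le v\}\quad(v=0,\dots,Q).
$$

These integers are found by comparing $s\lambda_1/\lambda_s$ with powers of the rational number $e^\delta$. We have $Q=O(\varepsilon^{-1/2}\log(n/\varepsilon))$. Also $k(0)=1$, because $\psi(2)\ge\ln2>\delta$.

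Choose integers $Q\ge v_0\ge\dots\ge v_H=0$, and functions $g_i\in\mathcal G_{v_i-v_{i+1}}$ for $i=0,\dots,H-1$. On $I_i=[t_i,t_{i+1})=[t_i,2t_i)$, put

$$
g(t)=v_{i+1}+g_i(t/t_i-1).
$$

Define $\pi(t)=n$ for $t<t_0$, $\pi(t)=k(g(t))$ for $t_0\le t<t_H$, and $\pi(t)=1$ for $t\ge t_H$. This is a profile. The number of choices is at most

$$
\binom{Q+H}{H}2^{19Q}\le2^{H+20Q}=\rho\,(n/\varepsilon)^{O(1/\sqrt\varepsilon)}.
$$

The algorithm solves (2) with $\varphi=\varphi_\pi$ for every profile in this list and returns the solution with the smallest value of $f$.

*A good profile.* Let $h(t)=u(N(t))$ and take $v_i=h(t_i)$. By Lemma 3.2, the functions $g_i$ can be chosen so that $g\ge h$ on $I_i$ and $\int_{I_i}(g-h)^2\le6t_i$. We bound the integral in (5) for the resulting profile.

By (6), the interval $[t_H,\infty)$ contributes nothing. The interval $[0,t_0)$ contributes at most $t_0L_n(n)=t_0\Lambda(n)\le\eta f^*$.

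Consider $I_i$. If $N(t_i)=0$, then $N=0$ and $\pi=1$ on $I_i$, and the contribution is zero. Suppose $N(t_i)\ge1$ and let $t\in I_i$. Since $g(t)\ge h(t)$, we have $\pi(t)\ge N(t)$. By the definitions of $u$ and $k$,

$$
\psi(\pi(t))-\psi(N(t))\le\delta\big(g(t)-h(t)+1\big).
$$

Moreover, $g(t)\le v_i$ gives $\psi(\pi(t))\le\psi(N(t_i))+\delta$. Hence $\pi(t)\le e^\delta N(t_i)$, and concavity gives $\Lambda(\pi(t))\le2\Lambda(N(t_i))$. By Lemma 3.1, the contribution of $I_i$ is at most

$$
4\delta^2\Lambda(N(t_i))\int_{I_i}(g-h+1)^2\,dt\le56\,\delta^2t_i\Lambda(N(t_i))\le112\,\delta^2\int_{t_i/2}^{t_i}\Lambda(N(t))\,dt .
$$

The intervals $[t_i/2,t_i)$ are disjoint. By (3), these contributions add up to at most $112\delta^2\,\mathrm{OM}(y)\le\eta f^*$. Therefore

$$
B_\pi+cx^*+\sum_j\varphi_\pi(d_jx^*_j)\le(1+2\eta)f^* .
$$

Let $x$ be the solution returned for this profile. Using (5) and $B_\pi\ge0$,

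$$
f(x)\le B_\pi+\rho\Big(cx^*+\sum_j\varphi_\pi(d_jx_j^*)\Big)\le\rho(1+2\eta)f^*. \qquad\square
$$

### 3.1 Applications

**Corollary 3.1** *For nonnegative $c,d$ and nonincreasing nonnegative weights, the following problems can be solved within the factor $1+\varepsilon$ in $(n/\varepsilon)^{O(1/\sqrt\varepsilon)}$ times a polynomial number of operations.*

1. *Problem (1) for $s$–$t$ paths, $s$–$t$ cuts, perfect matchings and spanning arborescences.*
2. *Problem (1) on $\{x\in\mathbb Z^n_+:Ax=b\}$, where $A$ is totally unimodular and $b$ is integral, with no bound on the variables.*
3. *The discrete $p$-facility ordered median problem on a tree with $n$ nodes.*

*Proof* We check that (2) is solvable exactly. In the first case it is a classical problem with nonnegative costs.

In the second case, replace $\varphi(d_jx_j)$ by its linear interpolation between integer values of $x_j$. The new function is convex and has at most two breakpoints for each breakpoint of $\varphi$, all of them integral. Splitting $x_j$ into one variable per piece gives a linear program with a totally unimodular matrix and integral bounds. The algorithm of Tardos [23] solves it.

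In the third case, let $X$ be the set of vectors of weighted service distances, with $c=0$ and $d=(1,\dots,1)$. Tamir's $O(pn^2)$ algorithm [22] minimizes any sum of nondecreasing functions of the service distances. □

## 4 The exact combinatorial problem

In this section $X\subseteq\{0,1\}^n$, and both $c$ and the nonincreasing weights may have any signs. Let $a_1>\dots>a_m>a_{m+1}=0$ be a list that contains all the values $d_j$. Put

$$
\Delta_\ell=a_\ell-a_{\ell+1},\qquad N_\ell(x)=\sum_{j:\,d_j\ge a_\ell}x_j,\qquad N(x)=(N_1(x),\dots,N_m(x)).
$$

The map $N$ is linear, and (3) becomes

$$
\mathrm{OM}(dx)=\sum_{\ell=1}^m\Delta_\ell\,\Lambda(N_\ell(x)). \tag{7}
$$

We say that $X$ is *$d$-monotone* if $N(x)\le N(x')$ or $N(x)\ge N(x')$ for every two adjacent vertices $x,x'$ of $\operatorname{conv}X$.

A set without mixed edges is $d$-monotone for every $d$. Indeed, up to sign, each of its edge directions $z$ is nonnegative or has the form $e_i-e_j$ with $d_i\ge d_j$. In both cases $N(z)\ge0$.

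Edge directions were used by Onn and Rothblum [14] for nonlinear objectives that depend on a *fixed* number of linear forms. Here the number $m$ of forms is unbounded, and we use the signs of the directions instead. The link between such sign patterns and substitutes or complements is well known; see Murota [12] and Baldwin and Klemperer [2]. The next lemma is of this kind, and we prove it in the form that we need. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Lemma 4.1** *If $X$ is $d$-monotone, then $G(w)=\min_{x\in X}\{cx+wN(x)\}$ is submodular on $\mathbb R^m$. That is, $G(w\vee w')+G(w\wedge w')\le G(w)+G(w')$ for all $w,w'$.*

*Proof* We first prove the following claim. If $v\ge0$ and $x$ is optimal for $w$, then some $x'$ that is optimal for $w+v$ satisfies $N(x')\le N(x)$.

Increase $\theta$ from $0$ for as long as $x$ remains optimal for $w+\theta v$. Suppose that this stops at some $\theta<1$, and let $\Phi$ be the optimal face of $\operatorname{conv}X$ for this $\theta$. Then $x$ does not minimize $vN(\cdot)$ over $\Phi$, since otherwise it would remain optimal for slightly larger $\theta$. So $x$ has a neighbor $x''$ in $\Phi$ with $vN(x'')<vN(x)$. Because $v\ge0$, some component of $N(x'')-N(x)$ is negative, and $d$-monotonicity gives $N(x'')\le N(x)$. Replace $x$ by $x''$ and continue. Each replacement strictly decreases $vN(x)$, so $\theta=1$ is reached after finitely many replacements. This proves the claim.

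Now let $v=w-(w\wedge w')\ge0$, so that $w\vee w'=w'+v$. The functions

$$
G_1(\theta)=G\big((w\wedge w')+\theta v\big),\qquad G_2(\theta)=G(w'+\theta v)
$$

are concave and piecewise linear. Wherever one of them is differentiable, its derivative is $vN(x)$ for every corresponding optimal $x$. Since $w\wedge w'\le w'$, the claim gives $G_2'(\theta)\le G_1'(\theta)$ for all but finitely many $\theta$. Integration over $[0,1]$ gives $G(w\vee w')-G(w')\le G(w)-G(w\wedge w')$. □

We use Orlin's algorithm [15]. It minimizes a submodular set function on $M$ elements in strongly polynomial time, with $O(M^5)$ evaluations and $O(M^6)$ further operations.

**Theorem 4.1** *Let $X\subseteq\{0,1\}^n$, $c\in\mathbb R^n$ and $d\ge0$, and let $\lambda_1\ge\dots\ge\lambda_n$ be real weights with $k_0$ distinct values. Suppose that $X$ is $d$-monotone, as it is whenever $\operatorname{conv}X$ has no mixed edge. Then Problem (1) is solved exactly by $O((nk_0)^5)$ linear minisum problems on $X$ and a strongly polynomial amount of further work.*

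*Proof* Take the shortest list of levels, so that $m\le n$. Let $\mu_1<\dots<\mu_{k_0}$ be the distinct weights, and write the tangent of slope $\mu_i$ as $\alpha_i+\mu_is$. By (4), $\Lambda(s)=\min_i(\alpha_i+\mu_is)$, and $0\le\alpha_i\le n(\lambda_1-\lambda_n)$. For $p\in\{1,\dots,k_0\}^m$, define

$$
F(p)=\sum_{\ell=1}^m\Delta_\ell\alpha_{p_\ell}+G(\Delta_1\mu_{p_1},\dots,\Delta_m\mu_{p_m}).
$$

One evaluation of $F$ is one linear minisum problem. By (7), $f^*=\min_pF(p)$, and an optimal solution of the minisum problem for a minimizing $p$ solves (1).

The first term of $F$ is separable, and each argument of $G$ is increasing in its own variable $p_\ell$. Hence $F$ is submodular by Lemma 4.1.

We pass to a set function by the standard device for ring families [19]. Let $C=a_1n(\lambda_1-\lambda_n)$. Since $G$ is nondecreasing, increasing one $p_\ell$ by a unit lowers $F$ by at most $C$. Therefore

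$$
F^+(p)=F(p)+C\sum_\ell(p_\ell-1)
$$

is nondecreasing and submodular. For $S\subseteq\{1,\dots,m\}\times\{2,\dots,k_0\}$, put

$$
p_\ell(S)=\max\big(\{1\}\cup\{i:(\ell,i)\in S\}\big),\qquad \widehat F(S)=F^+(p(S))-C|S| .
$$

We have $p(S\cup S')=p(S)\vee p(S')$ and $p(S\cap S')\le p(S)\wedge p(S')$, so $\widehat F$ is submodular. Furthermore $\widehat F(S)\ge F(p(S))$, with equality for the sets $\{(\ell,i):2\le i\le p_\ell\}$. Thus, if $S$ minimizes $\widehat F$, then $p(S)$ minimizes $F$. The ground set has $m(k_0-1)\le nk_0$ elements, and Orlin's algorithm applies. □

*Remark 4.1* With the cutting plane algorithm of Lee et al. [10] in place of Orlin's, the number of minisum problems becomes $O((nk_0)^3\log^2n)$.

### 4.1 Applications to matroids

**Corollary 4.1** *Let a matroid of rank $r$ be given by an independence oracle. Let $c$ and $d$ be arbitrary real costs on its elements, and let $\lambda_1\ge\dots\ge\lambda_r$ be real weights. A base $B$ minimizing*

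$$
\sum_{e\in B}c_e+\sum_{j=1}^r\lambda_jd_{(j)}(B),
$$

*where $d_{(j)}(B)$ is the $j$-th largest $d$-cost in $B$, can be found in strongly polynomial time.*

*Proof* Adding a constant to all the $d$-costs changes the objective by a constant, so we may assume $d>0$. Setting $\lambda_j=\lambda_r$ for $j>r$ gives an instance of (1). Adjacent bases differ by a single exchange [21, Chap. 40], so there is no mixed edge. The minisum problems are solved by the greedy algorithm. □

The corollary allows a linear term, negative weights and unboundedly many distinct weights at the same time, provided that the weights are nonincreasing. It includes the sum of the $k$ largest costs minus the $t$ smallest, which is treated in [17, Sect. 7] for $c=0$. With $\lambda_j=r+1-2j$, it also shows that a spanning tree minimizing

$$
\sum_{e\in B}c_e+\sum_{\{e,e'\}\subseteq B}|d_e-d_{e'}|
$$

can be found in strongly polynomial time.

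### 4.2 Sets with a mixed edge

The condition on the edges cannot be weakened for classes of sets that are closed under Cartesian products, unless P = NP.

**Theorem 4.2** *Fix a nonempty $0/1$ set $Y$. Consider Problem (1) on the Cartesian powers of $Y$, where the input consists of the exponent, $c\in\mathbb Q^n$, $d\ge0$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. If $\operatorname{conv}Y$ has no mixed edge, the problem is solvable in strongly polynomial time. Otherwise it is strongly NP-hard.*

*Proof* Every edge of a product of polytopes is parallel to an edge of one factor, and linear optimization over a power of $Y$ is done factor by factor. So the first statement follows from Theorem 4.1.

Let $[y',y'']$ be a mixed edge and $z=y''-y'$. After exchanging its ends and renumbering the coordinates if necessary, $z_1=z_2=1$ and $z_3=-1$. We reduce from the maximum cut problem on a graph $\Gamma$ with $K$ vertices and edge set $E$.

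*The costs $d$.* Let $m=|E|+K$. Identify the edges of $\Gamma$ with $1,\dots,|E|$ and its vertices with $|E|+1,\dots,m$. Put $\Delta_\ell=K$ for edges and $\Delta_\ell=1$ for vertices. This determines the levels $a_\ell=\sum_{i\ge\ell}\Delta_i$.

A *free factor* of type $(u,v,\theta)$, where $u\le|E|<v\le m+1$ and $\theta=\pm1$, is a copy of $Y$ with

$$
d_2=a_v,\qquad (d_1,d_3)=\begin{cases}(a_u,a_{u+1})&\text{if }\theta=1,\\(a_{u+1},a_u)&\text{if }\theta=-1,\end{cases}
$$

and all other $d$-costs zero. Write $[\,\cdot\,]$ for the indicator of a condition. If free factor $i$ has this type, moving it from $y'$ to $y''$ changes $N_\ell$ by

$$
\zeta_{i\ell}=\theta\,[\ell=u]+[\ell\ge v]\in\{0,\pm1\}.
$$

For each edge $u=\{v,v'\}$ of $\Gamma$, take four free factors, of types

$$
(u,v,1),\quad(u,v+1,-1),\quad(u,v',-1),\quad(u,v'+1,1).
$$

Let $R=4|E|$ be the number of free factors. For each $\ell=1,\dots,m$, add $R$ *fixed factors*, with $d_1=a_\ell$ and all other $d$-costs zero.

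Call a solution *proper* if every free factor is at $y'$ or $y''$ and every fixed factor is at $y''$. Encode it by $\sigma\in\{\pm1\}^R$, where $\sigma_i=1$ stands for $y''$. Then

$$
N_\ell=k_\ell+\tfrac12D_\ell(\sigma),\qquad D_\ell(\sigma)=\sum_i\sigma_i\zeta_{i\ell},
$$

where $k_\ell\in\frac12\mathbb Z_+$ is the value of $N_\ell$ when all free factors are at the midpoint of the edge. We have $|D_\ell|\le R$. Since $y''_1=1$, the fixed factors ensure that $k_{\ell+1}-k_\ell\ge R$.

*The weights and the costs $c$.* Let $\Lambda(s)=2\sum_\ell\min\{s,k_\ell\}$. Its increments $\lambda_j=\Lambda(j)-\Lambda(j-1)$ are nonincreasing nonnegative integers. For $|s-k_\ell|\le R/2$,

$$
\Lambda(s)=\Lambda(k_\ell)+(2m-2\ell+1)(s-k_\ell)-|s-k_\ell| .
$$

Define $c^0$ by $c^0x=-\sum_\ell\Delta_\ell(2m-2\ell+1)N_\ell(x)$.

Fix an integer cost vector that is minimized over $Y$ exactly at $y'$ and $y''$, and use it on the free factors. Fix another that is minimized exactly at $y''$, and use it on the fixed factors. Call the combined vector $c^1$, and set

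$$
c=c^0+\big(1+\|c^0\|_1+a_1\Lambda(n)\big)c^1 .
$$

Every optimal solution is then proper. By (7), a proper solution has

$$
f=C_0-\tfrac12\sum_\ell\Delta_\ell|D_\ell(\sigma)|,
$$

where $C_0$ is a computable constant.

*The optimum.* Write each absolute value as a maximum over a sign, and exchange the two maxima:

$$
\max_\sigma\sum_\ell\Delta_\ell|D_\ell(\sigma)|=\max_{s\in\{\pm1\}^m}\sum_i\Big|\sum_\ell\Delta_\ell\zeta_{i\ell}s_\ell\Big| .
$$

Let $T_v=\sum_{\ell\ge v}s_\ell$, so that $|T_v|\le K$ for $v>|E|$. A factor of type $(u,v,\theta)$ contributes

$$
|\theta Ks_u+T_v|=K+\theta s_uT_v .
$$

Hence the four factors of the edge $u=\{v,v'\}$ contribute $4K+s_u(s_v-s_{v'})$. The best choice of $s_u$ gives $4K+|s_v-s_{v'}|$. It follows that

$$
f^*=C_0-2K|E|-\operatorname{maxcut}(\Gamma).
$$

All the data are integers bounded by a polynomial in the size of $\Gamma$. □

## 5 Lower bounds for approximation

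We now show that the exponent in Theorem 3.1 has the right order, even for $c=0$. Both lower bounds rest on one construction.

Let $\Gamma$ be a multigraph on $\{1,\dots,K\}$ with edge set $E$ and degrees $D_\ell\ge1$, and without loops. Let $r\ge2$ be an integer. Put

$$
\tau=\frac{r-1}{r+1},\qquad b_\ell=2\lceil\tau^{-2\ell}\rceil,\qquad \Delta_\ell=\frac{r+1}{b_\ell\,\tau^{\ell-1}},\qquad a_\ell=\sum_{i=\ell}^K\Delta_i,\qquad k_\ell=\sum_{i<\ell}D_ib_i+\frac{D_\ell b_\ell}{2}.
$$

Let $\Lambda$ be the piecewise linear function with $\Lambda(0)=0$ and slope $\tau^\ell$ on $[k_\ell,k_{\ell+1}]$, where $k_0=0$ and $k_{K+1}=\infty$. Its increments define the weights, which are positive and nonincreasing.

Each edge $\{u,v\}$ has two disjoint *bundles* of $b_u+b_v$ elements, one for each of its orientations. The bundle for head $u$ and tail $v$ has $b_u$ elements of $d$-cost $a_u$ and $b_v$ elements of $d$-cost $a_{v+1}$, where $a_{K+1}=0$. We identify an orientation of $\Gamma$ with the incidence vector of the union of its bundles. For an orientation $x$, put $\xi_\ell(x)=\operatorname{indeg}(\ell)-D_\ell/2$.

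**Lemma 5.1** *The construction has at most $16|E|e^{8K/r}$ elements. There is a computable number $W\le2(r+1)^2|E|$ such that every orientation $x$ satisfies*

$$
\mathrm{OM}(dx)=W-\sum_{\ell=1}^K|\xi_\ell(x)| .
$$

*The minimum of this value over all orientations is $W-\operatorname{maxcut}(\Gamma)$.*

*Proof* We have $2\tau^{-2\ell}\le b_\ell\le4\tau^{-2\ell}$ and $\tau^{-1}\le e^{4/r}$. This gives the bound on the number of elements.

Counting the chosen elements of cost at least $a_\ell$ gives

$$
N_\ell(x)=\sum_{i<\ell}D_ib_i+b_\ell\operatorname{indeg}(\ell)=k_\ell+b_\ell\xi_\ell\in[k_{\ell-1},k_{\ell+1}].
$$

The slopes of $\Lambda$ to the left and to the right of $k_\ell$ are $\tau^{\ell-1}$ and $\tau^\ell$. Therefore

$$
\Delta_\ell\big(\Lambda(N_\ell(x))-\Lambda(k_\ell)\big)=r\xi_\ell-|\xi_\ell| .
$$

Since $\sum_\ell\xi_\ell=0$, formula (7) gives the stated identity with $W=\sum_\ell\Delta_\ell\Lambda(k_\ell)$.

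To the right of $\sum_{j<i}D_jb_j$, the slope of $\Lambda$ is at most $\tau^{i-1}$. Hence $\Lambda(k_\ell)\le\sum_{i\le\ell}D_ib_i\tau^{i-1}$. Using $b_i/b_\ell\le2\tau^{2(\ell-i)}$, we obtain

$$
W\le2(r+1)\sum_\ell\sum_{i\le\ell}D_i\tau^{\ell-i}\le\frac{4(r+1)|E|}{1-\tau}=2(r+1)^2|E| .
$$

Finally,

$$
\sum_\ell|\xi_\ell|=\max_{s\in\{\pm1\}^K}\sum_{e\in E}\tfrac12\big(s_{\mathrm{head}(e)}-s_{\mathrm{tail}(e)}\big).
$$

For fixed $s$, the maximum of the last sum over all orientations is the size of the cut defined by $s$. □

### 5.1 The oracle model

In this model the algorithm knows $d$ and $\lambda$, but it sees $X\subseteq\{0,1\}^n$ only through an oracle. Given any $w\in\mathbb R^n$, the oracle returns a minimizer of $wx$ over $X$. Queries may be adaptive, and computation is free.

**Theorem 5.1** *There is an absolute constant $\kappa>0$ with the following property. Let $0<\varepsilon\le1/36$ and $n\ge1/\varepsilon$. Suppose that a randomized algorithm makes at most $q$ oracle calls and, for every instance with $c=0$, $d\ge0$ and nonincreasing $\lambda\ge0$, finds a $(1+\varepsilon)$-approximate solution of (1) with probability at least $1/2$. Then*

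$$
q\ge\tfrac13n^{\kappa/\sqrt\varepsilon}-1 .
$$

*Proof* Put $r=\lfloor1/(2\sqrt\varepsilon)\rfloor-1$. Then $r\ge2$, $r\ge1/(4\sqrt\varepsilon)$ and $\varepsilon\le1/(4(r+1)^2)$. Let $g=\lfloor r\ln n/128\rfloor$. We prove that $q+1\ge\frac12(16/15)^g$, which gives the theorem with $\kappa=\ln(16/15)/512$. We may assume $g\ge1$.

*The instances.* Let $\Gamma$ consist of $2g$ disjoint pairs of vertices, each joined by two parallel edges. Thus $K=|E|=4g$. Since $r\le\sqrt n/2$, the number of elements is at most $\frac14n^{3/4}\ln n\le n$. We add coordinates that are always zero to reach dimension $n$.

A pair has state $+1$ if both its edges point to its first vertex, state $-1$ if both point to its second vertex, and state $0$ otherwise. By Lemma 5.1, an orientation with $j$ nonzero states has value $W-2j$.

Let $X_0$ be the set of orientations with at most $g$ nonzero states. For $s\in\{\pm1\}^{2g}$, let $x^s$ be the orientation with states $s$, and put $X_s=X_0\cup\{x^s\}$. The point $x^s$ has value $W-4g>0$, and every point of $X_0$ has value at least $W-2g$. As $W\le8(r+1)^2g$,

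$$
\frac{W-2g}{W-4g}>1+\frac{2g}{W}\ge1+\varepsilon .
$$

So $x^s$ is the only acceptable output for $X_s$. Fix a minimizer over $X_0$ for each query. The oracle for $X_s$ returns this point unless $x^s$ is strictly cheaper.

*One query.* Fix $w$, and choose $s$ uniformly at random. Write the $w$-costs of the states $\pm1$ of pair $i$ as $C_i\pm A_i$. The two orientations of state $0$ have average cost $C_i$, so one of them costs at most $C_i$. Let $T$ be a set of $g$ indices with the largest values $|A_i|$. Then

$$
\min_{x\in X_0}wx\le\sum_iC_i-\sum_{i\in T}|A_i|,\qquad wx^s=\sum_iC_i+\sum_is_iA_i .
$$

Call $i$ *favorable* if $s_i$ has the sign opposite to that of $A_i$, where $0$ counts as positive. Let $P$ be the number of unfavorable indices in $T$, and $Z$ the number of favorable indices outside $T$. With $a=\min_{i\in T}|A_i|$,

$$
wx^s-\min_{x\in X_0}wx\ \ge\ a(2P-Z).
$$

The variables $P$ and $Z$ are independent and binomial with parameters $g$ and $1/2$. Hence $x^s$ is returned with probability at most

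$$
\Pr(Z>2P)\le\mathbb E\,2^{Z-2P}=(3/2)^g(5/8)^g=(15/16)^g .
$$

*The algorithm.* Fix its random bits and run it with the oracle for $X_0$. Its run on $X_s$ is the same unless one of these at most $q$ queries returns $x^s$. The output of the run on $X_0$ equals $x^s$ for at most one $s$. So the probability of success for a random $s$ is at most

$$
q(15/16)^g+2^{-2g}\le(q+1)(15/16)^g .
$$

Averaging over the random bits completes the proof. □

Taking $\varepsilon=1/n$ shows that no exact reduction with polynomially many oracle calls exists for all $0/1$ sets.

### 5.2 Shortest paths, assignments and cuts

The Gap Exponential Time Hypothesis (Gap-ETH) [8, 11] states that there are constants $\vartheta,\gamma,C>0$ for which the following task cannot be solved in time $O(2^{\vartheta\nu})$. Given a 3-CNF formula with $\nu$ variables and $M\le C\nu$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least $\gamma M$ clauses. As usual, each clause may be assumed to contain three distinct variables.

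**Theorem 5.2** *Assume Gap-ETH. There are constants $\kappa',\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, no algorithm solves (1) within the factor $1+\varepsilon$ in time $O(L^{\kappa'/\sqrt\varepsilon})$, where $L$ is the input length. This holds with $c=0$, $d\ge0$ and nonincreasing $\lambda\ge0$ for each of the following: $s$–$t$ paths in series-parallel acyclic digraphs, perfect matchings in bipartite graphs, and $s$–$t$ cuts in multigraphs.*

*Proof* Each of the three problems can represent the set of all orientations of $\Gamma$.

- For paths, make the two bundles of an edge into parallel directed paths, and connect these pieces in series.
- For matchings, make the two bundles of an edge the two perfect matchings of an even cycle, and take these cycles to be disjoint.
- For cuts, create one node per edge. Join it to $s$ by the elements of one bundle and to $t$ by those of the other.

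We obtain $\Gamma$ from a formula by the usual passage through not-all-equal constraints (cf. [16]). Create a vertex $o$ and a vertex for each variable that occurs. In a cut, a variable is true if it is separated from $o$. For each clause, represent a positive literal by its variable, and a negative literal by a new vertex joined to its variable by a *link* edge. Let $l_1,l_2,l_3$ be the three representatives. Add new vertices $w,\bar w$ joined by a link, and add the triangles $l_1l_2w$ and $\bar wl_3o$.

The *target* of the clause is $4$ plus its number of links. No cut contains more of the edges of the clause than the target. The target is met exactly when all the links are cut and both triangles are split. Given the sides of $o$ and of the variables, this can be arranged if and only if the clause is satisfied.

Let $B$ be the sum of the targets. The maximum cut equals $B$ in the satisfiable case and is at most $B-\gamma M$ in the other case. Also $K\le9M$ and $|E|\le10M$.

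Apply Lemma 5.1 with $r=\lfloor\sqrt{\gamma/(20\varepsilon)}\rfloor-1$. For small $\varepsilon$ we have $r\ge2$ and $r\ge\frac12\sqrt{\gamma/(20\varepsilon)}$. The optimum is $W-B$ in the satisfiable case and at least $W-B+\gamma M$ in the other. Since

$$
\varepsilon(W-B)<\varepsilon W\le20\varepsilon(r+1)^2M\le\gamma M,
$$

a $(1+\varepsilon)$-approximation distinguishes the two cases.

For fixed $\varepsilon$, every number in the instance has $\nu^{O(1)}$ bits. So $L$ and the construction time are at most $\nu^{O(1)}e^{72C\nu/r}$. The supposed algorithm would take time

$$
\nu^{O(1)}\exp\big(144\,C\kappa'\sqrt{20/\gamma}\;\nu\big).
$$

If $\kappa'$ and $\varepsilon_0$ are small enough in terms of $\vartheta,\gamma$ and $C$, the total time is $O(2^{\vartheta\nu})$. This contradicts Gap-ETH. □

## 6 Concluding remarks

For nonnegative data and $1/n\le\varepsilon\le1/36$, Theorems 3.1 and 5.1 determine the worst-case number of minisum problems as $n^{\Theta(1/\sqrt\varepsilon)}$. We have not tried to optimize the constants in the exponent, and the two are far apart.

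For exact solution, Theorems 4.1 and 4.2 locate the boundary of tractability on Cartesian powers at the mixed edges. The hardness proof for an arbitrary mixed edge uses a signed linear term. With $c=0$, we have proved lower bounds only for the sets in Sect. 5.

All the algorithms require nonincreasing weights, because otherwise $\Lambda$ is not the minimum of its tangents. In particular, the question in [17, Sect. 7] about matroids with negative weights is answered here for nonincreasing weights only. It would also be useful to solve the matroid case without general submodular function minimization.
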